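# A Convexity Proof of the Sliding Window Guarantees for Windowed Locality Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensor nodes can save energy by transmitting, for each new vector of measurements, only its norm and a bitmap of $d$ random hyperplane signs. Giatrakos, Deligiannakis, Garofalakis and Kotidis proved that these summaries suffice to estimate the cosine similarity of two windows of $\omega$ vectors and to test it against a threshold. Their analysis quotes a tail bound for each vector, uses independence across the window, and runs a second Chernoff argument for the test.

We give a self-contained proof of both guarantees with a single tail estimate and no independence across the window. The idea is to average the angular errors before bounding them. For any fixed pair of nonzero windows, with $d\ge \ln(2/\delta)/(2\epsilon^2)$ independent uniform hyperplanes per vector, we obtain the original error bound $2\sin(\pi\epsilon/2)$. It holds with probability at least $1-\delta$, in place of the original $(1-\delta)^\omega$.

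*Keywords:* Sensor Network, Locality Sensitive Hashing, Sliding Window, Similarity Estimation, Jensen's Inequality

## 1. Introduction

In a wireless sensor network, a node (mote) is commonly declared an outlier when too few other motes have similar recent readings. Communication is expensive, so similarity is often judged from compressed data. One then needs to know how reliable that judgment is for a given number of transmitted bits.

**Prior Work.** The TACO framework [2, 3] answers this question for disjoint windows, each hashed as a whole. Giatrakos, Deligiannakis, Garofalakis and Kotidis [1] extend it to sliding windows, where each column of measurements is hashed on arrival. Their main result has two parts: an accuracy guarantee for the similarity estimate [1, Theorem 4] and a resulting guarantee for the similarity test [1, Theorem 5].

For the first part, they require all $\omega$ columns to be accurate simultaneously and multiply the corresponding probabilities. For the second, they return to the individual columns, dominate each error by a two-valued random variable, and apply a Chernoff bound to the sum. Both steps use fresh hyperplanes for every column.

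**Our Contributions.** The error of a window is controlled by one weighted average of the column errors, and by convexity this average inherits the exponential moment bound of a single column. This use of convexity goes back to Hoeffding [6, Section 5]. For a fixed pair of nonzero windows, it gives the following:

- The accuracy guarantee follows from two lines of inequalities and two elementary facts, both proved below. No result of [1, 2, 3] is assumed.
- The test guarantee needs no further concentration argument.
- Independence between columns is unnecessary, and the confidence does not decrease with $\omega$.

**Roadmap.** Section 2 defines the estimator and Section 3 proves the two facts about a single column. Section 4 proves the guarantees. Section 5 compares the argument with earlier ones, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Data Organization and Similarity Measure

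Motes $S_i,S_j$ hold nonzero matrices $U^i,U^j\in\mathbb R^{\xi\times\omega}$. Their columns $c^i_k,c^j_k$ contain the values of $\xi$ attributes at position $k$ of the window. Their similarity is

$$R=\frac{\sum_{k=1}^{\omega}c^i_k\cdot c^j_k}{\|U^i\|_F\,\|U^j\|_F}\in[-1,1],\qquad\text{where }\ \|U^i\|_F^2=\sum_{k=1}^{\omega}\|c^i_k\|^2 .$$

This is the quantity written $\cos(Vec(U^i),Vec(U^j))$ in [1].

### 2.2. Hashing and Similarity Estimation

For a vector $\rho$, let $h_\rho(x)=1$ if $\rho\cdot x\ge0$ and $h_\rho(x)=0$ otherwise. For each position $k$, the motes share $d$ independent vectors $\rho$, uniform on the unit sphere of $\mathbb R^\xi$. Each mote transmits the $d$ hash bits of its $k$-th column together with that column's norm. Let $H_k$ be the Hamming distance between the two bitmaps. The estimator of [1, Equations 11 and 12] is

$$\widehat R=\frac{\sum_{k=1}^{\omega}\|c^i_k\|\,\|c^j_k\|\cos(\pi H_k/d)}{\|U^i\|_F\,\|U^j\|_F}.$$

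As in [1], the data are fixed and probabilities refer to the random vectors. We allow arbitrary dependence between the vectors used at different positions. This covers both the fresh vectors of [1] and the reuse of the same $d$ vectors throughout.

Given a threshold $\Phi\in[-1,1]$, the *similarity test* compares $\widehat R$ with $\Phi$. It is *correct* if comparing $R$ with $\Phi$ gives the same answer. Ties may be resolved in either direction.

## 3. Basic Facts for a Single Column

Let $p_k=\Pr[h_\rho(c^i_k)\ne h_\rho(c^j_k)]$, so that $H_k$ is binomial with parameters $d$ and $p_k$. We need two classical facts.

**Random Hyperplanes** [4, 5]. We have

$$c^i_k\cdot c^j_k=\|c^i_k\|\,\|c^j_k\|\cos(\pi p_k). \tag{1}$$

PROOF. This is immediate if the columns are linearly dependent. Otherwise, let $\theta$ be their angle. The projection of $\rho$ onto their plane has a uniform direction, and the directions that give different bits form two arcs of length $\theta$. Hence $p_k=\theta/\pi$. □

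**Exponential Moment** [6]. For every $s\ge0$,

$$E\,e^{s|H_k-dp_k|}\le 2e^{ds^2/8}. \tag{2}$$

PROOF. Write $p=p_k$. For real $s$ we have $E\,e^{s(H_k-dp)}=e^{df(s)}$, where $f(s)=\ln(1-p+pe^s)-ps$. Here $f(0)=f'(0)=0$ and $f''(s)=q(1-q)\le\frac14$, with $q=pe^s/(1-p+pe^s)$. Thus $f(s)\le s^2/8$. Now use $e^{|x|}\le e^x+e^{-x}$. □

## 4. Sliding Window Quality Guarantees

### 4.1. Multidimensional Outlier Detection (SWO-MuO) Analysis

**Theorem 1.** *In the setting of Section 2, let $0<\epsilon,\delta<1$ and $d\ge\ln(2/\delta)/(2\epsilon^2)$. Then, with probability at least $1-\delta$,*

$$|\widehat R-R|<2\sin\frac{\pi\epsilon}{2}.$$

PROOF. Multiplying either matrix by a positive number changes neither $R$ nor $\widehat R$, so assume $\|U^i\|_F=\|U^j\|_F=1$. Put

$$w_k=\frac{\|c^i_k\|^2+\|c^j_k\|^2}{2},\qquad Z_k=\Big|\frac{H_k}{d}-p_k\Big|,\qquad Z=\sum_k w_kZ_k .$$

The weights sum to $1$ and satisfy $w_k\ge\|c^i_k\|\,\|c^j_k\|$. All the $Z_k$, and hence $Z$, lie in $[0,1]$.

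For $\alpha,\beta\in[0,\pi]$, the sum-to-product formula gives $|\cos\alpha-\cos\beta|\le2\sin(|\alpha-\beta|/2)$. By (1) and the concavity of the sine on $[0,\pi/2]$,

$$|\widehat R-R|\;\le\;\sum_k w_k\cdot2\sin\frac{\pi Z_k}{2}\;\le\;2\sin\frac{\pi Z}{2}. \tag{3}$$

The claim therefore holds whenever $Z<\epsilon$. By Markov's inequality, the convexity of the exponential, and (2) with $s=4\epsilon$,

$$\Pr[Z\ge\epsilon]\;\le\;e^{-4d\epsilon^2}E\,e^{4\epsilon dZ}\;\le\;e^{-4d\epsilon^2}\sum_k w_k\,E\,e^{4\epsilon dZ_k}\;\le\;2e^{-2d\epsilon^2}\;\le\;\delta. \tag{4}$$

□

Since $1-\delta\ge(1-\delta)^\omega$, this proves [1, Theorem 4]. We next deduce [1, Theorem 5], writing an infimum for its minimum because the latter need not be attained.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\Phi\in[-1,1]$, $\gamma=|\Phi-R|$ and $\eta=2\sin(\pi\epsilon/2)$. The similarity test is correct with probability at least*

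$$1-\inf_{t>0}\;e^{-t\gamma}\big((1-\delta)e^{t\eta}+\delta e^{2t}\big)^{\omega}.$$

PROOF. The base of the $\omega$-th power is at least $1$, so the expression under the infimum is at least

$$(1-\delta)e^{t(\eta-\gamma)}+\delta e^{t(2-\gamma)},$$

where $\gamma\le2$. If $\gamma<\eta$, this is at least $1$ and there is nothing to prove. If $\gamma\ge\eta$, it is at least $\delta$. In that case an incorrect test requires $|\widehat R-R|\ge\gamma\ge\eta$, which has probability at most $\delta$ by Theorem 1. □

**Bandwidth vs Accuracy Trade off.** The bitmap length that Theorem 1 requires for a given accuracy and confidence does not depend on the window size. For example, $\epsilon=0.05$ and $\delta=0.001$ call for $d=1521$ bits per column. The error is then below $0.157$ with probability at least $0.999$, for every $\omega$. At $\omega=100$, the bound of [1] gives a confidence of about $0.905$.

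**The Constant in the Bitmap Length.** The theorems of [1] state the length as $O(\log(2/\delta)/(2\epsilon^2))$. We have proved them with constant $1$ and the natural logarithm.

The 83-byte numerical examples of [1] correspond to constant $1$ and a decimal logarithm, which is not sufficient in general. Indeed, take $\omega=1$, orthogonal columns and $\delta=0.001$, and let $\epsilon\to0$. By the central limit theorem, the failure probability at that length tends to $\Pr\big[|N|>\sqrt{2\log_{10}2000}\,\big]\approx0.01>\delta$, where $N$ is standard normal.

### 4.2. Unidimensional Outlier Detection (SWO-UnO) Analysis

In this mode of [1], the $\omega$ readings of a single attribute are hashed in batches of size $\lambda$, where $\lambda$ divides $\omega$. As observed there, the batches can be viewed as the columns of a $\lambda\times(\omega/\lambda)$ matrix. For two nonzero windows, $R$ is then their cosine similarity and $\widehat R$ is the estimator of [1, Equation 15]. Theorem 1 and Corollary 1, with $\omega/\lambda$ columns, therefore also give [1, Lemmas 3 and 4].

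## 5. Related Work

Identity (1) appears in the work of Goemans and Williamson [4], and Charikar [5] applied it to similarity estimation. Inequality (2) and its proof come from Hoeffding [6]. Sharma, Seshadhri and Goel [8, Lemma 5.1] analyze the single-column estimator using Hoeffding's inequality and the mean value theorem.

The convexity step in (4) is the device that Hoeffding [6, Section 5] used for averages of dependent variables, and that Janson [7] later extended. Our contribution is to reduce the windowed estimator to such an average through (3), with no loss in the constants.

The closest work is [1], which contains the only earlier proof of the two sliding window guarantees that we know of. That proof is also elementary. We keep its trigonometric bound, and our choice of weights does the job of its Cauchy–Schwarz step. The simplification is in the probabilistic part, as Table 1 shows.

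| Step | Proof in [1] | Present proof |
|---|---|---|
| Single column | Tail bound quoted from [3] | Moment bound (2), proved in full |
| Events controlled | One per column | One per window |
| Combining columns | Independence, arranged by reseeding | Jensen's inequality in (3) and (4) |
| Similarity test | Dominating variables, independence and a second Chernoff bound | Comparison of $\gamma$ with $\eta$ |
| Confidence of the estimate | $(1-\delta)^\omega$ | $1-\delta$ |

Table 1: The two proofs of the sliding window guarantees.

## 6. Conclusions

For a fixed pair of nonzero windows, both sliding window guarantees of [1] follow from one tail bound on a weighted average of angular errors. The same argument shows that the confidence does not decay with the window size, and that motes may reuse one set of hyperplanes for all columns.
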